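# Honest upper bounds for the autocovariance of $m$-dependent errors via difference schemes, with no restriction on the change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression model with a trend, change points and stationary $m$-dependent errors. We ask how tight an upper confidence bound for a linear functional of the autocovariance function can be if it must keep its level for *every* signal. The answer is decided by a Toeplitz matrix formed from the coefficients of the functional. The optimal excess is of order $n^{-1/2}$ if this matrix is positive definite, and of order $n^{-2/5}$ if it is positive semidefinite and singular. Otherwise it does not vanish.

The long-run variance belongs to the second case, even for Gaussian MA(1) errors. We find its exact asymptotic constant among all procedures. The constant is an explicit function of the moving average roots, and data-driven difference schemes approach it arbitrarily closely without assuming normality. We also obtain the optimal rates for bounding the whole covariance matrix, for rough signals, and for coverage over signals of given quadratic variation.

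## 1. Introduction

Our starting point is the semiparametric change point model
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=f(i/n)+g(i/n),\qquad i=1,\dots,n.\tag{1.1}$$
Here $f$ has modulus of continuity $\omega$, and $g$ is a step function with $K$ pieces, quadratic variation $J_K$ and total variation $J_K^{||}$. The errors are stationary and $m$-dependent, with autocovariance function (ACF) $(\gamma_h)$. Inference on the signal is calibrated by functionals of the ACF, above all by the long-run variance $\sigma_*^2=\sum_h\gamma_h$, cf. Dette et al. (2020). Overestimating $\sigma_*^2$ costs power, whereas underestimating it produces change points that are not there.

For this model Levine and Tecuapetla-Gómez (2019), building on Tecuapetla-Gómez and Munk (2017), studied the estimators
$$\hat\gamma_0=Q_{1,m+1},\qquad \hat\gamma_h=Q_{1,m+1}-Q_{1,h},\qquad Q_{1,h}=\frac1{2(n-h)}\sum_{i=1}^{n-h}(y_{i+h}-y_i)^2.\tag{1.2}$$
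When the change points are well separated, $g$ adds about $(m+1-|h|)J_K/(2n)$ to the mean of $\hat\gamma_h$. This sequence is itself an ACF, so the bias lies on the safe side. Those authors ask whether their separation condition can be relaxed. We take up a related question: *can one stay on the safe side with no condition on the signal at all, and at what cost?*

Most later work keeps some structure on the signal. Hao et al. (2023) and Liu et al. (2025) cancel the effect of any number of jumps, provided that the segments have length at least $m+2$. Chan (2022) obtains optimal difference-based estimators of $\sigma_*^2$ under general dependence, with conditions on the trend and on the jumps.

The closest work is Yap (2026), who allows arbitrary means. He characterizes through dual cones the quadratic forms whose expectation is conservative, and optimizes among quadratic forms; see also Harshaw et al. (2021) for randomized experiments. The role of semidefiniteness below agrees with his characterization. As far as we know, the best accuracy of an arbitrary procedure in model (1.1) has not been determined.

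Our first contribution is a classification of all linear functionals of the ACF into three rates, see Theorem 1. The second and main one is the exact constant for $\sigma_*^2$, see Theorem 2.

The rate $n^{-2/5}$ and the parabolic window in our solution are familiar. They are optimal among nonnegative spectral windows, cf. Priestley (1962), Epanechnikov (1969) and Andrews (1991). For a constant mean that barrier only concerns a class of estimators. It can be overcome while keeping the estimate nonnegative, cf. Politis (2011), and for $m$-dependent errors (1.2) already gives $n^{-1/2}$. We show that it binds every procedure once validity for all signals is required.

Several of our tools are borrowed. One-sided inference for functionals which admit no two-sided inference goes back to Donoho (1988). Quantiles of excess length, and lower bounds from one-sided perturbations, follow Cai and Low (2004) and Armstrong and Kolesár (2018). Random signals which imitate noise appear in Wang et al. (2008), and circulant embedding in Davies and Harte (1987).

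Section 2 states the main results and Section 3 gives three further optimal rates. Section 4 illustrates them. The theorems are proved in Appendix A and the auxiliary lemmas in Appendix B.

## 2. Main results

We first fix notation. Since $K$ is unrestricted, $\mu=(\mu_1,\dots,\mu_n)$ ranges over $\mathbb R^n$. Fix $m\ge1$, $\kappa\ge15$ and $\alpha\in(0,1/2)$. Let $\mathcal P$ be the set of laws of strictly stationary, zero mean sequences such that $(\varepsilon_i)_{i\le0}$ is independent of $(\varepsilon_i)_{i>m}$, $\gamma_0>0$ and $\mathsf E\varepsilon_0^6\le\kappa\gamma_0^3$. We write $\mathsf P_{\mu,P}$ for the law of $y$, and $z_\beta=\Phi^{-1}(\beta)$.

Let $\mathcal T$ be the cone of nonnegative even trigonometric polynomials $T(\lambda)=\sum_{|h|\le m}T_he^{ih\lambda}$. The spectral density $s(\lambda)=\sum_h\gamma_he^{ih\lambda}$ of $P$ lies in $\mathcal T$, and $\sigma_*^2=s(0)$. Every nonzero $T\in\mathcal T$ is the spectral density of a Gaussian law $G_T\in\mathcal P$. We put $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^\pi F$.

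The roughness of the signal will be measured by
$$w_\mu(x)=\max_{1\le h\le x}\frac1n\sum_{i=1}^{n-h}(\mu_{i+h}-\mu_i)^2 .$$
In model (1.1) we always have $w_\mu(h)\le2\omega^2(h/n)+2h(J_K^{||})^2/n$. If the change points are at least $h$ observations apart, $(J_K^{||})^2$ can be replaced by $J_K$.

For a nonzero vector $(a_0,\dots,a_m)$ define
$$L(T)=\sum_{|h|\le m}a_{|h|}T_h,\qquad A=(a_{|j-k|})_{0\le j,k\le m}.$$
A sequence of statistics $U_n$ is an **honest bound** for $L$ if
$$\liminf_{n\to\infty}\ \inf_{\mu\in\mathbb R^n}\ \inf_{P\in\mathcal P}\ \mathsf P_{\mu,P}\{L(s)\le U_n\}\ge1-\alpha.\tag{2.1}$$
An excess of order $r_n$ is **unavoidable** if, for every strictly positive $s\in\mathcal T$ and every $\beta\in(\alpha,1)$, there is $c>0$ such that all honest bounds satisfy
$$\limsup_{n\to\infty}\mathsf P_{0,G_s}\{U_n<L(s)+cr_n\}<\beta.\tag{2.2}$$
Such an excess is paid even when there is no signal.

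**Example 1.** Let $m=1$. Then (1.2) estimates $\sigma_*^2$ by $3Q_{1,2}-2Q_{1,1}$. For $\mu_i=(-1)^ic$ its bias is $-4c^2$. In contrast, the bias of $\hat\gamma_0$ is nonnegative for every signal.

**Theorem 1.**

*(i) If $A$ is positive definite, there is an honest bound with $U_n-L(s)=O_P(n^{-1/2})$ for every $P\in\mathcal P$ and all signals with $w_\mu(1)=O(n^{-1/2})$. An excess of order $n^{-1/2}$ is unavoidable.*

*(ii) If $A$ is positive semidefinite and singular, there is an honest bound with $U_n-L(s)=O_P(n^{-2/5})$ for every $P\in\mathcal P$ and all signals with $w_\mu(n^{1/5})=O(n^{-3/5})$. An excess of order $n^{-2/5}$ is unavoidable.*

*(iii) If $A$ has a negative eigenvalue, an excess of order $1$ is unavoidable.*

**Remark 1.** Case (i) contains $\gamma_0$ and the variance of any fixed nonzero linear combination of the errors. Case (ii) contains $\sigma_*^2$ and every value $s(\lambda)$. Case (iii) contains $\pm\gamma_h$ for $1\le h\le m$. It also contains $-\gamma_0$ and $-\sigma_*^2$, so these two variances have no consistent honest *lower* bound.

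**Remark 2.** The impossibility results of this paper use (2.1) only at Gaussian laws. In particular, at Gaussian white noise the rate $n^{-2/5}$ for $\sigma_*^2$ cannot be improved in any error model containing the Gaussian MA(1) processes, however smooth its spectral densities are.

We now turn to the exact constant. By the Fejér–Riesz theorem, a strictly positive $s\in\mathcal T$ has a unique factorization
$$s(\lambda)=|\vartheta(e^{i\lambda})|^2,\qquad\vartheta(z)=\vartheta_0\prod_{j=1}^m(1-\theta_jz),\qquad\vartheta_0>0,\quad|\theta_j|<1.$$
The polynomial $\vartheta$ is real, and some $\theta_j$ may vanish. Define
$$D(s)=\sum_{j=1}^m\frac{1-|\theta_j|^2}{|1-\theta_j|^2}.$$
Let $q_\beta(U_n;\mu,P)$ be the $\beta$-quantile of the relative excess $U_n/\sigma_*^2-1$.

**Theorem 2.** *Let $\beta\in(\alpha,1)$ and*
$$c_*(s)=\Big\{\frac{15\pi}{8}\,(z_{1-\alpha}+z_\beta)^2\,D(s)\Big\}^{2/5}.$$

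*(a) For every honest bound for $\sigma_*^2$ and every strictly positive $s\in\mathcal T$,*
$$\liminf_{n\to\infty}n^{2/5}q_\beta(U_n;0,G_s)\ge c_*(s).$$

*(b) For each $\eta>0$ there is one honest bound for $\sigma_*^2$ such that*
$$\limsup_{n\to\infty}n^{2/5}q_\beta(U_n;\mu,P)\le(1+\eta)\,c_*(s)$$
*for every $P\in\mathcal P$ with $s>0$ and all signals with $w_\mu(n^{1/5})=o(n^{-3/5})$.*

**Remark 3.** The condition in (b) holds if $f$ is Hölder continuous with index above $3/8$ and $J_K^{||}=o(n^{1/10})$, wherever the change points lie. It is needed for tightness only. Coverage holds without it.

**Remark 4.** In kernel theory the constant depends on $s''(0)$, which does not appear here. What matters is how much curvature the signal can hide. The observed spectrum $s$ may split into noise $s-R$ and signal $R$, with $R\in\mathcal T$, $R\le s$ and $R(0)=0$. The largest possible value of $R''(0)$ is $\sigma_*^2D(s)^2/2$, see Lemma 4. For white noise $s''=0$ but $D(s)=m$, so the optimal excess is proportional to $(m/n)^{2/5}$.

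## 3. Asymptotic properties of honest difference-based bounds

The proofs for this section are also in Appendix A. We write $\hat s(\lambda)=\sum_{|h|\le m}\hat\gamma_{|h|}e^{ih\lambda}$ for the spectral estimate given by (1.2).

### 3.1. On bounding the whole ACF

If $\tilde s\ge s$ at all frequencies, then every covariance matrix built from $\tilde s$ dominates the true one. It turns out that it suffices to enlarge $\hat\gamma_0$ and leave $\hat\gamma_1,\dots,\hat\gamma_m$ untouched.

**Theorem 3.** *Let $r_n=(\log n/n)^{2/5}$.*

*(a) There is a real statistic $\hat t$ such that $\tilde s=\hat s+\hat t\in\mathcal T$ and $\inf_{\mu,P}\mathsf P_{\mu,P}\{\tilde s\ge s\}\to1$. Moreover, $\|\tilde s-s\|_\infty=O_P(r_n)$ whenever $w_\mu(n^{1/5})=O(n^{-3/5})$.*

*(b) Let $m\ge2$ and let $s\in\mathcal T$ be strictly positive. There is $c>0$ with the following property. If a continuous estimate $\tilde s$ dominates the spectral density with asymptotic probability at least $1-\alpha$, uniformly in $(\mu,P)$, then*
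$$\limsup_{n\to\infty}\mathsf P_{0,G_s}\{\max_\lambda(\tilde s-s)<cr_n\}\le\alpha.$$

**Remark 5.** For $m=1$ it is enough to bound $s(0)$ and $s(\pi)$. Theorem 1(ii) then gives the optimal rate $n^{-2/5}$ at level $1-\alpha$, with no logarithm.

### 3.2. On rough signals

For $0<p\le1$ and $0\le v_n\le1$, let
$$\mathcal M_n=\{\mu:w_\mu(h)\le v_nh^{2p}\text{ for all }h\ge1\}.$$
A Hölder trend of index $p$ has $v_n\asymp n^{-2p}$. A step function with change points in arbitrary positions has $p=1$ and $v_n=J_K/n$.

**Theorem 4.**

*(a) There is an honest bound for $\sigma_*^2$ with the following property. For each $\beta<1$ there is $C$ such that, for all large $n$ and uniformly in $(\mu,P)$, with probability at least $\beta$,*
$$U_n-\sigma_*^2\le C\min_{N=1,\dots,\lfloor n^{1/5}\rfloor}\{\gamma_0N^{-2}+Nw_\mu(N)\}.$$
*On every class $\mathcal M_n$ its excess is therefore $O_P(r_n)$, where $r_n=n^{-2/5}+v_n^{2/(3+2p)}$.*

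*(b) For every strictly positive $s\in\mathcal T$ and $\beta\in(\alpha,1)$ there is $c>0$ such that all honest bounds satisfy*
$$\limsup_{n\to\infty}\inf_{\mu\in\mathcal M_n}\mathsf P_{\mu,G_s}\{U_n<\sigma_*^2+cr_n\}<\beta.$$

### 3.3. On coverage over smaller classes of signals

The loss of the $\sqrt n$ rate is not caused only by wild signals.

**Theorem 5.** *Let $0\le v_n\le1$, and restrict the infimum in (2.1) to pairs with $w_\mu(1)\le v_n\gamma_0$. Then an excess of order*
$$r_n=\max\{n^{-1/2},\,n^{-2/5}v_n^{1/5}\}$$
*is unavoidable for $\sigma_*^2$. There is a bound with this restricted coverage whose excess is $O_P(r_n)$ for every $P\in\mathcal P$, whenever $w_\mu(h)=O(h/n)$ uniformly in $h$.*

**Remark 6.** Suppose that $f=0$ and that coverage is required for all step functions with $J_K\le J_n\gamma_0$. The $\sqrt n$ rate survives if and only if $J_n=O(\sqrt n)$.

## 4. Application

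The simulations of Levine and Tecuapetla-Gómez (2019) use 1-dependent errors with $\gamma_0=1$ and $\gamma_1=\nu$. Taking $m=1$ and $|\nu|<1/2$ gives $D(s)=\sqrt{(1-2\nu)/(1+2\nu)}$. The table shows the first-order value of the smallest median relative excess of an honest 95% bound, at their sample size $n=1600$. The entries are evaluations of $c_*(s)n^{-2/5}$, not simulation results.

| $\nu$ | $-0.4$ | $-0.2$ | $0$ | $0.2$ | $0.4$ |
|---|---|---|---|---|---|
| $D(s)$ | 3.00 | 1.53 | 1.00 | 0.65 | 0.33 |
| excess | 0.25 | 0.19 | 0.16 | 0.13 | 0.10 |

Thus negative correlation is the expensive case. At $\nu=\pm1/2$ the spectral density has a zero. Our bounds remain honest there, but we make no claim of optimality.

Theorem 3 also gives inference on the signal. Let $\tilde V_N=\sum_{|h|\le m}(N-|h|)_+\tilde s_h$. On the event $\tilde s\ge s$, this dominates the variance of a sum of $N$ consecutive errors, for every $N$. For Gaussian errors a union bound yields
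$$\Big|\sum_{i\in I}(y_i-\mu_i)\Big|\le\big\{2\tilde V_{|I|}\log(n^2/\alpha)\big\}^{1/2}\quad\text{for all intervals }I,$$
with asymptotic probability at least $1-\alpha$, uniformly over all signals and all ACFs.

## Appendix A. Proof of Theorems 1–5

The constants $c,C,C_1$ do not depend on $n$ or $\mu$. In the constructions they do not depend on $P$ either. In the lower bounds they may depend on $s$, and $s_{\min}=\min s$.

A *difference scheme* of order $\ell$ is a vector $d\in\mathbb C^{\ell+1}$ with $\sum_jd_j=0$ and $\sum_j|d_j|^2=1$. We set
$$Q(y;d)=\frac1{n-\ell}\sum_{i=1}^{n-\ell}\Big|\sum_{j=0}^\ell d_jy_{i+j}\Big|^2,\qquad W_d(\lambda)=\Big|\sum_jd_je^{ij\lambda}\Big|^2,$$
so that $\mathsf EQ(\varepsilon;d)=\langle W_ds\rangle$.

Each $Q_{1,h}$ is of this form. By the triangle inequality, $w_\mu(kN)\le k^2w_\mu(N)$ for integers $k,N\ge1$. Hence Lemma 1 gives, with probability at least $1-Cx^{-3}$,
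$$\hat\gamma_0\ge\gamma_0(1-xn^{-1/2}),\qquad\max_h|\hat\gamma_h-\gamma_h|\le x\gamma_0n^{-1/2}+Cw_\mu(1).\tag{A.1}$$
In particular, the event $\Omega_n=\{\gamma_0/2\le\hat\gamma_0\le2\gamma_0+Cw_\mu(1)\}$ has probability tending to one, uniformly in $(\mu,P)$.

All lower bounds rest on one construction. Put $n'=n+m$ and $\lambda_k=2\pi k/n'$ for $0\le k<n'$. For an even function $F\ge0$ on the circle, let $\mathsf C_F$ be the centered Gaussian law on $\mathbb R^{n'}$ with covariances
$$\frac1{n'}\sum_kF(\lambda_k)e^{i(j-j')\lambda_k}.$$
Statistics are applied to the first $n$ coordinates. For nonzero $T\in\mathcal T$ these coordinates are a sample from $G_T$, because $|h+j-j'|<n'$ when $|h|\le m$ and $1\le j,j'\le n$.

Given $R\in\mathcal T$ with $R\le s$, and $t\ge0$, set
$$T=s-R+t,\qquad e=(t-R)_+ .$$
Then $\mathsf C_{s+e}$ is the convolution of $\mathsf C_T$ and $\mathsf C_{(R-t)_+}$. If $T\ne0$, the data under $\mathsf C_{s+e}$ therefore follow a mixture over $\mu$ of the laws $\mathsf P_{\mu,G_T}$. For every honest bound we obtain, uniformly in $R$ and $t$,
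$$\mathsf C_{s+e}\{U_n<L(s)-L(R)+a_0t\}\le\alpha+o(1).\tag{A.2}$$

**Proof of Theorem 1.** By the Fejér–Riesz theorem, $\mathcal T$ consists of the functions $T=|\sum_{j=0}^mu_je^{ij\lambda}|^2$ with $u\in\mathbb R^{m+1}$. For such a function $L(T)=u^\top Au$. In cases (i) and (ii) we have $a_0>0$.

(i) Let $\mathcal K$ be the convex cone of vectors $(\langle W\cos h\lambda\rangle)_{h=0}^m$, where $W$ is a nonnegative even trigonometric polynomial of any degree with $W(0)=0$.

Suppose that $(a_h)\notin\mathcal K$. A separating hyperplane gives an even trigonometric polynomial $T\ne0$ of degree at most $m$ with $L(T)\le0\le\langle WT\rangle$ for all such $W$. Taking for $W$ the product of $1-\cos\lambda$ and an arbitrary nonnegative even trigonometric polynomial shows that $T\ge0$. This contradicts the positive definiteness of $A$.

Hence $(a_h)\in\mathcal K$. Factoring the corresponding $W$ gives a difference scheme $d$ with $L(T)=a_0\langle W_dT\rangle$ for all $T\in\mathcal T$. Put
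$$U_n=a_0Q(y;d)+C_1\hat\gamma_0n^{-1/2}.$$
For large $C_1$, Lemma 1 and the event $\Omega_n$ give both honesty and the stated rate.

For the lower bound take $R=0$ and $t=\tau n^{-1/2}$. Then $\sum_k(e/s)^2(\lambda_k)\le C\tau^2$. For small $\tau$, (A.2) and Lemma 5(a) give (2.2).

(ii) We use Carathéodory's theorem, cf. Grenander and Szegő (1958, Chapter 4). A singular positive semidefinite Toeplitz matrix $A$ of rank $r\le m$ has a unique representation $a_{|h|}=\sum_{j=1}^r\pi_je^{ihx_j}$, $|h|\le m$, with $\pi_j>0$ and distinct points $x_j$ of the circle. By uniqueness the set $\{x_j\}$ is symmetric. Also $L(T)=\sum_j\pi_jT(x_j)$.

With $N=\lfloor n^{1/5}\rfloor$ and the schemes of Lemma 2, put
$$U_n=\sum_j\pi_jQ(y;d^{N,x_j})+C_1\hat\gamma_0n^{-2/5}.$$
Both $N^{-2}$ and $\sqrt{N/n}$ are of order $n^{-2/5}$. Thus Lemmas 1 and 2 give honesty for large $C_1$. They also give the rate, since $Nw_\mu(N)=O(n^{-2/5})$.

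For the lower bound let $R=c\prod_j|e^{i\lambda}-e^{ix_j}|^2\in\mathcal T$, with $c$ so small that $R\le s$. Then $L(R)=0$. For $t=\tau n^{-2/5}$, the function $e$ is supported on $r$ arcs of length at most $C\sqrt t$. Consequently
$$\sum_k(e/s)^2(\lambda_k)\le Ct^2(n\sqrt t+1)=C\tau^{5/2}+o(1),$$
and we conclude as in (i).

(iii) There is $R\in\mathcal T$ with $L(R)<0$, and after scaling $R\le s/2$. Take $t=0$. Then $e=0$, and (A.2) gives (2.2) with $r_n=1$ and $c=-L(R)$. ∎

**Proof of Theorem 2.** Write $D=D(s)$ and $\zeta=z_{1-\alpha}+z_\beta>0$.

(a) Let $0<\tau<c_*(s)$, and let $R_*$ be the extremal polynomial of Lemma 4. For $0<\epsilon<1$ put
$$R=(1-\epsilon)R_*+\epsilon s_{\min}\sin^2(\lambda/2).$$
Then $R\in\mathcal T$, $R\le s$, and $R$ vanishes only at $0$. Near that point $R(\lambda)\sim b\lambda^2$, with $b\ge(1-\epsilon)s(0)D^2/4$.

Take $t=\tau s(0)n^{-2/5}$. The support of $e$ has length of order $n^{-1/5}$, so a Riemann sum approximation gives
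$$\frac12\sum_k(e/s)^2(\lambda_k)\sim\frac{n}{4\pi s(0)^2}\int(t-b\lambda^2)_+^2\,d\lambda=\frac{4nt^{5/2}}{15\pi s(0)^2\sqrt b}\le\frac{8\tau^{5/2}}{15\pi D\sqrt{1-\epsilon}}.$$
For small $\epsilon$ the last quantity is less than $\zeta^2$. By (A.2) and Lemma 5(a),
$$\limsup_n\mathsf P_{0,G_s}\{U_n<s(0)+t\}<\Phi(\zeta-z_{1-\alpha})=\beta.$$
Hence $q_\beta\ge\tau n^{-2/5}$ for large $n$.

(b) *Construction.* Take $\psi,\rho,V$ as in Lemma 3, with $\rho V^2\le(1+\eta)^5\,36\pi^2/125$. The function
$$H(x)=\frac{\rho D^2}{4x^2}+\zeta\sqrt{2Vx}$$
is minimized at $x(D)=\{\rho D^2/(\zeta\sqrt{2V})\}^{2/5}$. Its minimum is
$$H(x(D))=\tfrac54\,(4\rho V^2\zeta^4D^2)^{1/5}\le(1+\eta)\,c_*(s).\tag{A.3}$$

Let $n_1=\lfloor n^{3/4}\rfloor$ and $n_2=n-n_1-m$. Compute the estimate $\hat s$ from the first $n_1$ observations. Put $\hat D=D(\hat s)$ if this estimate is strictly positive, and $\hat D=1$ otherwise. Let $N$ be the integer in $[n_2^{1/6},n_2^{1/4}]$ nearest to $x(\hat D)n^{1/5}$.

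Let $d$ be the scheme of order $N$ in Lemma 3. Let $Q'$ be the statistic $Q(\cdot\,;d)$ computed from the last $n_2$ observations. These observations are independent of $N$.

Take $\tilde s$ from Theorem 3(a), whose proof does not use the present theorem. Let $\mathcal C_n$ be the set of $T\in\mathcal T$ satisfying
$$T\le\tilde s,\qquad\langle W_dT\rangle\le Q'+\sqrt{\frac N{n_2}}\Big\{z_{1-\alpha}\sqrt{2V}\,T(0)+\frac{\langle T\rangle}{\log n_2}\Big\}.\tag{A.4}$$
This set is compact and contains $0$. Define $U_n=\max\{T(0):T\in\mathcal C_n\}$.

*Honesty.* The true $s$ satisfies the first constraint with probability tending to one. For the second, condition on $N$. By (B.1), $Q'$ is at least its value on the errors alone minus $\xi^2$, where $\mathsf E\xi^2\le C\gamma_0N/n_2$. Hence $\xi^2\le\sqrt{N/n_2}\,\gamma_0/(2\log n_2)$ with probability tending to one. By Lemma 3(c), the second constraint then fails at $T=s$ with probability at most $\alpha+o(1)$. All these statements are uniform in $(\mu,P)$, which proves (2.1).

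*Excess.* Fix $P$ and signals as in the statement. The roughness of the first subsample is at most $(n/n_1)w_\mu(1)\to0$, so the pilot estimate is consistent by (A.1). The factor $\vartheta$ depends continuously on $s>0$, by its uniqueness and Hurwitz's theorem. Hence $Nn^{-1/5}\to x:=x(D)$ in probability, and $Nw_\mu(N)=o_P(n^{-2/5})$. By (B.1) and Lemma 3(c),
$$Q'\le\langle W_ds\rangle+s(0)\sqrt{2VN/n_2}\,Z_n+o_P(n^{-2/5}),\qquad Z_n\Rightarrow\mathcal N(0,1).\tag{A.5}$$

For $\epsilon\ge0$ let
$$\chi(\epsilon)=\max\{(s-T)''(0):T\in\mathcal T,\ T\le s+\epsilon,\ T(0)\ge s(0)\}.$$
By compactness and Lemma 4, $\chi(\epsilon)\downarrow\chi(0)=s(0)D^2/2$ as $\epsilon\downarrow0$. By Theorem 3(a), $\epsilon_n=\|\tilde s-s\|_\infty=o_P(1)$.

Suppose that $U_n\ge s(0)$, and let $T$ attain the maximum defining $U_n$. Then $(s-T)''(0)\le\chi(\epsilon_n)$, $T(0)\le s(0)+\epsilon_n$ and $\langle T\rangle\le\gamma_0+\epsilon_n$. Insert (A.5) in (A.4) and apply Lemma 3(b) to $T-s$. This gives
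$$U_n-s(0)\le\frac{\rho\,\chi(\epsilon_n)}{2N^2}+s(0)\sqrt{2VN/n_2}\,(z_{1-\alpha}+Z_n)+o_P(n^{-2/5}).$$
In all cases, therefore,
$$n^{2/5}\Big(\frac{U_n}{s(0)}-1\Big)\le\Big\{\frac{\rho D^2}{4x^2}+\sqrt{2Vx}\,(z_{1-\alpha}+Z_n)+o_P(1)\Big\}_+ .$$
The $\beta$-quantile of the right-hand side tends to $H(x)$. Now use (A.3). ∎

**Proof of Theorem 3.** (a) Let $N=\lfloor(n/\log n)^{1/5}\rfloor$, $x_j=\pi j/N$ for $0\le j\le N$, and $\hat S=\sum_{h=0}^m|\hat\gamma_h|$. Put
$$t'=\max_j\{Q(y;d^{N,x_j})-\hat s(x_j)\}+C_1\hat Sr_n,\qquad\hat t=\max\{t',-\min\hat s\}.$$
Then $\tilde s\in\mathcal T$. Apply Lemma 1 with $x$ a large multiple of $\sqrt{\log n}$, together with Lemma 2. Outside an event of probability $O(N/n+N^{3/2}n^{-1/2})=o(1)$, we have for all $j$
$$-C\gamma_0r_n\le Q(y;d^{N,x_j})-s(x_j)\le C\gamma_0r_n+4Nw_\mu(N).\tag{A.6}$$
The function $s-\hat s$ is even, and its second derivative is bounded by $C(\gamma_0+\hat S)$. Linear interpolation gives
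$$\max_\lambda(s-\hat s)\le\max_j(s-\hat s)(x_j)+C(\gamma_0+\hat S)N^{-2}.$$
On $\Omega_n$ we have $\gamma_0\le2\hat S$. So, under (A.6) and for large $C_1$, the right-hand side is at most $t'$. This proves coverage.

Under the condition on the signal, (A.1) gives $\|\hat s-s\|_\infty=O_P(n^{-1/2})$. Then (A.6) gives $t'=O_P(r_n)$. Finally, $\hat t=t'$ whenever $\hat s+t'\ge s$.

(b) Let $t=\tau r_n$ and $b=s_{\min}/4$. Choose points $u_1,\dots,u_M$ in $[-1/2,1/2]$ at spacing $2\sqrt{t/b}$, with $M\ge n^{1/6}$ for large $n$. Put $R_j=b(\cos\lambda-u_j)^2$. Since $m\ge2$, we have $R_j\in\mathcal T$, and $R_j\le s$.

The functions $e_j=(t-R_j)_+$ are positive on disjoint sets. Each set consists of two arcs of length at most $C\sqrt t$. For small $\tau$,
$$\sum_k(e_j/s)^2(\lambda_k)\le C\tau^{5/2}\log n+o(1)\le\tfrac12\log M.$$
On the event $E_n=\{\max(\tilde s-s)<t\}$, the estimate dominates none of the polynomials $s-R_j+t$. The mixture argument behind (A.2) gives $\max_j\mathsf C_{s+e_j}(E_n)\le\alpha+o(1)$. Lemma 5(b) finishes the proof. ∎

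**Proof of Theorem 4.** (a) Let $N$ range over the powers of two in $[4,4n^{1/5}]$, and put
$$U_n=\min_N\{Q(y;d^{N,0})+C_1\hat\gamma_0N^{-2}\}.$$
Let $\Xi_N$ be the remainder of Lemma 1 for $d^{N,0}$. Then
$$\sum_N\mathsf P\{\Xi_N>x\gamma_0N^{-2}\}\le Cx^{-3}\sum_N(N^5/n)^{3/2}\le C'x^{-3}.$$
Choose $x$ with $C'x^{-3}\le\alpha$. Lemmas 1 and 2 and the event $\Omega_n$ then give honesty for large $C_1$.

With a larger $x$, the same estimates show that, with probability at least $\beta$,
$$U_n-s(0)\le C\{\gamma_0N^{-2}+Nw_\mu(N)\}\quad\text{for all these }N.$$
For each integer $1\le N_0\le n^{1/5}$, one of them lies in $[N_0,4N_0]$, and $w_\mu(4N_0)\le16w_\mu(N_0)$. This proves the inequality. The rate follows by taking $N_0=\lfloor\min\{n^{1/5},v_n^{-1/(3+2p)}\}\rfloor$.

(b) Along those $n$ with $v_n^{2/(3+2p)}\le n^{-2/5}$, use $\mu=0$ and Theorem 1(ii). Along the others take $t=\tau v_n^{2/(3+2p)}$ with $\tau<1$, and $R=s_{\min}\sin^2(\lambda/2)$. Then $e$ vanishes outside $|\lambda|\le b:=C\sqrt t$, and $nb\to\infty$.

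Draw $\mu'$ from $\mathsf C_e$, and let $\mu$ consist of its first $n$ coordinates. Parseval's identity gives, for all $h$,
$$w_\mu(h)\le\min\{4,h^2b^2\}\frac{\|\mu'\|^2}n\le4(hb)^{2p}\frac{\|\mu'\|^2}n .$$
Also $\mathsf E\|\mu'\|^2=\sum_ke(\lambda_k)\le Cntb$. By Markov's inequality,
$$\mathsf P\{\mu\notin\mathcal M_n\}\le Ct^{(3+2p)/2}/v_n\le C\tau^{3/2}.$$
With this random signal and errors from $G_s$, the data follow $\mathsf C_{s+e}$. Thus (A.2) gives
$$\inf_{\mu\in\mathcal M_n}\mathsf P_{\mu,G_s}\{U_n<s(0)+t\}\le\frac{\alpha+o(1)}{1-C\tau^{3/2}}.$$
For small $\tau$ the limit is less than $\beta$. ∎

**Proof of Theorem 5.** Put $u_n=\max\{v_n,n^{-1/2}\}$, so that $r_n=n^{-2/5}u_n^{1/5}$. Let $N=4\lceil(u_n\sqrt n)^{2/5}\rceil$, $d=d^{N,0}$ and
$$U_n=Q(y;d)-\langle W_d\hat s\rangle+\hat s(0)+C_1\hat\gamma_0r_n.$$
By Lemma 2 applied to $\hat s-s$,
$$U_n-s(0)=Q(y;d)-\langle W_ds\rangle+C_1\hat\gamma_0r_n+O\big(N^{-2}\max_h|\hat\gamma_h-\gamma_h|\big).$$
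Both $\sqrt{N/n}$ and $u_nN^{-2}$ are $O(r_n)$. Hence Lemma 1 and (A.1) give the restricted coverage for large $C_1$. They also give the rate, because $Nw_\mu(N)=O(N^2/n)=O(r_n)$.

For the lower bound let $t=\tau r_n$. If $v_n\le n^{-1/2}$, take $R=0$. The mixture behind (A.2) then involves only $\mu=0$, and $\sum_k(e/s)^2(\lambda_k)\le C\tau^2$.

Otherwise take $R=(s_{\min}v_n/10)\sin^2(\lambda/2)$. The mixing signal $\mu'$ has covariance matrix at most $s_{\min}v_n/10$ times the identity. With probability tending to one,
$$w_\mu(1)\le4\|\mu'\|^2/n\le s_{\min}v_n/2\le v_n\langle T\rangle.$$
So (A.2) remains true under restricted coverage. Moreover,
$$\sum_k(e/s)^2(\lambda_k)\le Ct^2\big(n\sqrt{t/v_n}+1\big)=C\tau^{5/2}+o(1).$$
In both cases Lemma 5(a) gives (2.2) for small $\tau$. ∎

## Appendix B. Proofs of Lemmas used in Appendix A

For a real even trigonometric polynomial $T$ of degree at most $m$, not necessarily nonnegative, write $\|T\|=\max_h|T_h|$. Note that $\|s\|=\gamma_0$.

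**Lemma 1.** *Let $d$ be a difference scheme of order $\ell\le n/2$. For every $(\mu,P)$ there is a random variable $\xi$ with $\mathsf E\xi^6\le C(\gamma_0\ell/n)^3$ and*
$$Q(\varepsilon;d)-\xi^2\le Q(y;d)\le Q(\varepsilon;d)+\xi^2+4\ell w_\mu(\ell).\tag{B.1}$$
*Consequently $-\Xi\le Q(y;d)-\langle W_ds\rangle\le\Xi+4\ell w_\mu(\ell)$, where $\Xi=|Q(\varepsilon;d)-\langle W_ds\rangle|+\xi^2$. For all $x>0$,*
$$\mathsf P\{\Xi>x\gamma_0\sqrt{\ell/n}\}\le C\big(e^{-cx^2}+x^{-3}\sqrt{\ell/n}\big)\le C'x^{-3}.$$
*The constants depend only on $m$ and $\kappa$.*

**Proof.** Split the indices into residue classes modulo $m+1$ and apply the Marcinkiewicz–Zygmund inequality to each class. For any coefficients $c_i$ this gives
$$\mathsf E\Big|\sum_ic_i\varepsilon_i\Big|^6\le C\gamma_0^3\Big(\sum_i|c_i|^2\Big)^3.\tag{B.2}$$

Write $Q(y;d)=\|By\|^2$, where the matrix $B$ has squared operator norm at most $(\ell+1)/(n-\ell)$. Put $\xi=\operatorname{Re}\{(B\mu)^*B\varepsilon\}/\|B\mu\|$, with $\xi=0$ if $B\mu=0$. The moment bound follows from (B.2), and
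$$Q(y;d)-Q(\varepsilon;d)=\|B\mu\|^2+2\xi\|B\mu\|\in\big[-\xi^2,\ \xi^2+2\|B\mu\|^2\big].$$
Since $\sum_jd_j=0$, the Cauchy–Schwarz inequality gives $|\sum_jd_j\mu_{i+j}|^2\le\sum_{j=1}^\ell(\mu_{i+j}-\mu_i)^2$. Hence $\|B\mu\|^2\le2\ell w_\mu(\ell)$, which proves (B.1).

The centered squared differences of the errors are $(\ell+m)$-dependent, with $L^3$ norms at most $C\gamma_0$. Group them into consecutive blocks of length $\ell+m$. There are at most $2n/\ell$ block sums, each with $L^3$ norm at most $C\gamma_0\ell$. The odd-numbered sums are independent, and so are the even-numbered ones.

The Fuk–Nagaev inequality, cf. Nagaev (1979, Corollary 1.8), states that independent centered variables satisfy
$$\mathsf P\Big\{\Big|\sum Y_j\Big|>t\Big\}\le Ct^{-3}\sum\mathsf E|Y_j|^3+2\exp\Big(-ct^2\Big/\sum\mathsf EY_j^2\Big).$$
Apply it to both families with $t=x\gamma_0\sqrt{n\ell}/8$, and apply Markov's inequality to $\xi^6$. ∎

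**Lemma 2.** *For every $N\ge4$ and every $\lambda$ there is a difference scheme $d=d^{N,\lambda}$ of order $N$ such that $|\langle W_dT\rangle-T(\lambda)|\le CN^{-2}\|T\|$ for all $T$. The constant depends only on $m$.*

**Proof.** The three vectors $(\sqrt{2/N}\sin(k\pi j/N))_{j=0}^N$, $k=1,2,3$, are orthonormal. The condition $\sum_jb_je^{-ij\lambda}=0$ amounts to two real equations, so it holds for some real unit vector $b$ in their span. Put $d_j=b_je^{-ij\lambda}$ and extend $b$ by zero. Then
$$\langle W_dT\rangle=\sum_{|h|\le m}T_hk_he^{-ih\lambda},\qquad k_h=\sum_jb_jb_{j+h}.$$
Since $|b_{j+1}-b_j|\le CN^{-3/2}$ for all $j$, we have $0\le1-k_h=\frac12\sum_j(b_{j+h}-b_j)^2\le Ch^2N^{-2}$. ∎

**Lemma 3.** *Let $\psi\in C^\infty(\mathbb R)$ be real and supported in $[0,1]$, with $\int\psi=0$ and $\int\psi^2=1$. Put*
$$k(x)=\int\psi(u)\psi(u+x)\,du,\qquad\rho=\int(\psi')^2,\qquad V=\int k^2 .$$
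*Let $d$ be the difference scheme obtained by normalizing $\big(\int_{j/N}^{(j+1)/N}\psi\big)_{j=0}^N$.*

*(a) The function $\psi$ can be chosen with $\rho V^2$ arbitrarily close to $36\pi^2/125$.*

*(b) $\langle W_dT\rangle=T(0)+\rho\,T''(0)/(2N^2)+O(N^{-3}\|T\|)$.*

*(c) Let $S=\sqrt{n/N}\{Q(\varepsilon;d)-\langle W_ds\rangle\}$. Uniformly in $P\in\mathcal P$ and $n^{1/6}\le N\le n^{1/4}$,*
$$\mathsf P\{S<-z_{1-\alpha}\sqrt{2V}s(0)-\gamma_0/(2\log n)\}\le\alpha+o(1).$$
*For fixed $P$ with $s(0)>0$, the distribution function of $S/(\sqrt{2V}s(0))$ tends to $\Phi$, uniformly over the same $N$.*

**Proof.** (a) In terms of the Fourier transform,
$$\int\psi^2=\frac1{2\pi}\int|\hat\psi|^2,\qquad\rho=\frac1{2\pi}\int x^2|\hat\psi|^2,\qquad V=\frac1{2\pi}\int|\hat\psi|^4.$$
For $\hat\psi_0(x)=\{\frac{3\pi}2(1-x^2)_+\}^{1/2}$ these quantities equal $1$, $1/5$ and $6\pi/5$.

Approximate $\hat\psi_0$ in $L^4$ by smooth real even functions which are supported in $[-1,1]$ and vanish at $0$. Their inverse transforms are real Schwartz functions with integral zero. These are in turn limits, in the Schwartz topology, of compactly supported smooth functions with integral zero. The three quantities converge at both steps. Finally, normalize, translate and dilate. Translations and $L^2$-preserving dilations leave $\rho V^2$ unchanged.

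(b) Taylor's formula gives, uniformly in $j$ and for $|h|\le m$,
$$\sqrt N\,d_j=\psi(j/N)+O(N^{-1}),\qquad N^{3/2}(d_{j+h}-d_j)=h\psi'(j/N)+O(N^{-1}).$$
Hence $k_h=\sum_jd_jd_{j+h}$ satisfies $1-k_h=\rho h^2/(2N^2)+O(N^{-3})$ for $|h|\le m$. Now use $\langle W_dT\rangle=\sum_hT_hk_h$ and $T''(0)=-\sum_hh^2T_h$.

(c) By scaling we may take $\gamma_0=1$. Put $\Delta_i=\sum_jd_j\varepsilon_{i+j}$. Uniformly in $h$,
$$\mathsf{COV}(\Delta_i,\Delta_{i+h})=\sum_{|u|\le m}\gamma_uk_{h+u}=s(0)k(h/N)+O(N^{-1}).$$
The fourth cumulants of the errors are bounded, and they vanish unless the four indices have diameter at most $3m$. So the joint cumulant of $(\Delta_i,\Delta_i,\Delta_{i+h},\Delta_{i+h})$ is a sum of $O(N)$ terms of size $O(N^{-2})$. Therefore
$$\mathsf{COV}(\Delta_i^2,\Delta_{i+h}^2)=2s(0)^2k(h/N)^2+O(N^{-1}),$$
and this covariance vanishes for $|h|>N+m$. Summing gives $\sigma_S^2:=\mathsf{VAR}(S)=2Vs(0)^2+O(N^{-1}+N/n)$. In particular,
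$$|\sigma_S-\sqrt{2V}s(0)|\le Cn^{-1/12}.\tag{B.3}$$

If $\sigma_S\le(\log n)^{-2}$, Chebyshev's inequality bounds the probability in (c) by $4(\log n)^{-2}$.

Otherwise we use Theorem 2.6 of Chen and Shao (2004). It states that if centered $M$-dependent variables $X_i$ have a sum of variance one, then the distribution function of the sum is within $75(10M+1)^2\sum_i\mathsf E|X_i|^3$ of $\Phi$. Here $M=N+m$. By (B.2), the bound for $S/\sigma_S$ is at most
$$C\sigma_S^{-3}\sqrt{N/n}\le C(\log n)^6n^{-3/8}.$$
Together with (B.3), this proves both assertions. ∎

The next lemma is a Markov–Bernstein inequality with a majorant, of classical type, cf. Borwein and Erdélyi (1995, Chapter 7). We include the interpolation argument for the form we need.

**Lemma 4.** *Let $s\in\mathcal T$ be strictly positive. Among the $R\in\mathcal T$ with $R\le s$ and $R(0)=0$, the maximum of $R''(0)$ equals $s(0)D(s)^2/2$.*

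**Proof.** Put $\vartheta^*(z)=z^m\vartheta(1/z)$. The $\theta_j$ are closed under conjugation, so $\vartheta^*/\vartheta=\prod_j(z-\theta_j)/(1-\bar\theta_jz)$. On the circle this equals $e^{i\phi(\lambda)}$, where
$$\phi(0)=0,\qquad\phi'(\lambda)=\sum_j\frac{1-|\theta_j|^2}{|e^{i\lambda}-\theta_j|^2}>0,\qquad\phi(\pi)=m\pi.$$
The polynomial $R_*=\frac14|\vartheta-\vartheta^*|^2=s\sin^2(\phi/2)$ is admissible. Since $\phi'(0)=D(s)$, it has $R_*''(0)=s(0)D(s)^2/2$.

Let $t_k=\phi^{-1}(k\pi)$ and $x_k=\cos t_k$, so that $1=x_0>x_1>\dots>x_m=-1$. Let $l_0,\dots,l_m$ be the Lagrange polynomials for these nodes. An admissible $R$ is a polynomial of degree at most $m$ in $\cos\lambda$, and so
$$R''(0)=-\sum_{k=1}^ml_k'(1)R(t_k),\qquad l_k'(1)=\frac{\prod_{j\ne0,k}(1-x_j)}{\prod_{j\ne k}(x_k-x_j)}.$$
The sign of $l_k'(1)$ is $(-1)^k$. Subject to $0\le R(t_k)\le s(t_k)$, the expression for $R''(0)$ is largest when $R(t_k)=s(t_k)$ for odd $k$ and $R(t_k)=0$ for even $k$. These are the values of $R_*$. ∎

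**Lemma 5.** *Let $s\in\mathcal T$ be strictly positive, and let $E_n$ be events. The functions $e$ and $e_j$ below are even, nonnegative and may depend on $n$.*

*(a) Suppose that $\|e\|_\infty\to0$ and $\limsup\frac12\sum_k(e/s)^2(\lambda_k)\le\delta^2$, where $\delta\ge0$. If $\mathsf C_{s+e}(E_n)\le\alpha+o(1)$, then $\limsup\mathsf C_s(E_n)\le\Phi(\delta-z_{1-\alpha})$.*

*(b) Suppose that $e_1,\dots,e_M\le s/2$ are positive on disjoint sets, that $M\to\infty$, and that $\sum_k(e_j/s)^2(\lambda_k)\le\frac12\log M$ for all $j$. If $\max_j\mathsf C_{s+e_j}(E_n)\le\alpha+o(1)$, then $\mathsf C_s(E_n)\le\alpha+o(1)$.*

**Proof.** In the real Fourier basis, $\mathsf C_F$ has independent coordinates with variances $F(\lambda_k)$.

(a) Put $b_k=(e/s)(\lambda_k)$, and pass to a subsequence along which $\frac12\sum_kb_k^2\to\delta_0^2$ with $0\le\delta_0\le\delta$. Under $\mathsf C_{s+e}$, the likelihood ratio $\Lambda=d\mathsf C_s/d\mathsf C_{s+e}$ satisfies
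$$\log\Lambda=\tfrac12\sum_k\{\log(1+b_k)-b_kZ_k^2\}\Rightarrow\mathcal N(-\delta_0^2/2,\delta_0^2).$$
Here the $Z_k$ are independent standard normal variables, and we used $\max_kb_k\to0$. For every $u>0$,
$$\mathsf C_s(E_n)\le u\,\mathsf C_{s+e}(E_n)+1-\mathsf E\min\{\Lambda,u\}.$$
With $u=\exp(\delta_0z_{1-\alpha}-\delta_0^2/2)$, the upper limit of the right-hand side is at most $\Phi(\delta_0-z_{1-\alpha})$.

(b) Under $\mathsf C_s$, the ratios $\Lambda_j=d\mathsf C_{s+e_j}/d\mathsf C_s$ are independent with mean one. With $b_{jk}=(e_j/s)(\lambda_k)$,
$$\mathsf E\Lambda_j^2=\prod_k(1-b_{jk}^2)^{-1/2}\le\exp\Big(\sum_kb_{jk}^2\Big)\le\sqrt M .$$
Their average therefore tends to one in $L^2$. Hence $M^{-1}\sum_j\mathsf C_{s+e_j}$ and $\mathsf C_s$ are at total variation distance $o(1)$. ∎
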